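# Relative-Error Power Approximation and Bandwidth Choice for Specification Tests With Positive Definite Kernels

Claude

*Autonomous unpublished manuscript*

Gao and Gijbels (2008) choose the bandwidth $h$ of a kernel specification test from Edgeworth expansions of its size and power. Their error bound is additive, and at their bandwidth it far exceeds the type II error being minimized. We approximate both error probabilities of their bootstrap test with small *relative* error, uniformly over ranges of shrinking and fixed bandwidths. We assume a smooth positive definite kernel, least squares estimation, sub-Gaussian errors, and light-tailed, geometrically mixing regressors in $\mathbb R^d$, which may be lagged responses. The signal strength $t$ may grow like a small power of the sample size. For a fixed design density and a fixed shape of the alternative, we then solve the bandwidth problem as $t\to\infty$. The logarithm of the type II error attains its best rate, $-t/2$, if and only if $th^d\to\infty$. At the Gao–Gijbels bandwidth it is only of order $-\sqrt t$. For smooth shapes, the power-maximizing bandwidth does not tend to 0, but approaches the minimizers of an explicit criterion.

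KEY WORDS: Bandwidth choice; Bootstrap; Moderate deviations; Time series regression; Type II error.

## 1. INTRODUCTION

Suppose that the observations follow the time series regression

$$Y_i=m(X_i)+e_i,\qquad 1\le i\le n. \tag{1}$$

Here $\{X_i\}$ is a stationary sequence in $\mathbb R^d$ with marginal density $\pi$, and the errors are independent and identically distributed (iid) with mean 0 and variance $\sigma^2$. Each error is independent of current and past regressors but may influence later ones.

Kernel tests of a parametric form for $m$ were developed by Härdle and Mammen (1993), Zheng (1996), and Li and Wang (1998). All require a bandwidth. Horowitz and Spokoiny (2001) combined several bandwidths, whereas Kulasekera and Wang (1997) proposed choosing one for its power. Fan and Linton (2003) expanded the size function. Gao and Gijbels (2008), henceforth GG, expanded both size and power, and maximized the power expansion under a size constraint.

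When the power tends to 1, comparing bandwidths means comparing very small probabilities, which calls for relative error bounds. The closest results of this type are the following. Ermakov (2011, 2022) studied small error probabilities of quadratic and kernel tests in Gaussian white noise. Saulis and Statulevičius (1991) and Fang and Koike (2023) treated the normal approximation of quadratic forms in independent variables. Fang, Liu, and Shao (2021) obtained sharp upper-tail bounds for quadratic forms of iid sums in fixed dimension, and Fang, Koike, and Su (2026) obtained moderate deviation results for martingales. To our knowledge, none of these covers the type II error of the bootstrap test in model (1) across shrinking and fixed bandwidths.

Some advantages of a fixed bandwidth are known. Fan and Li (2000) showed that it detects alternatives at distance $n^{-1/2}$. Zhu, Chen, Chen, and Yang (2021) showed that fixed-kernel tests for iid samples attain the optimal error exponent against fixed alternatives. These results do not identify a best bandwidth.

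We write the testing problem as

$$\mathcal H_0: m=m_{\theta_0}\qquad\text{versus}\qquad \mathcal H_1: m=m_{\theta_0}+\sigma\sqrt{t/n}\,\Delta, \tag{2}$$

where $\theta_0$ is unknown, $\int\Delta^2\pi=1$, and $\Delta$ is orthogonal to the gradient $\dot m_{\theta_0}$. Let $\alpha_n(h)$ and $\beta_n(h)$ be the size and power, and let $\Phi$ and $\phi$ be the standard normal distribution and density functions. Theorem 2 of GG states that

$$1-\beta_n(h)=\Phi(l_\alpha-r_n)+\kappa_n\{1-(l_\alpha-r_n)^2\}\phi(l_\alpha-r_n)+o(h^{d/2}), \tag{3}$$

where $l_\alpha$ is the critical value, $\kappa_n\asymp h^{d/2}$, and $r_n\asymp th^{d/2}$ is assumed to diverge. From (3) they derive the bandwidth $h_{\rm ew}\asymp t^{-3/(2d)}$. At that bandwidth both explicit terms are absorbed by the remainder, so (3) says only that $1-\beta_n(h_{\rm ew})=o(t^{-3/4})$.

Our assumptions are listed in the Appendix. They include a smooth positive definite kernel, least squares estimation, and light-tailed mixing regressors. For sub-Gaussian errors, Theorem 1 shows that

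$$\alpha_n(h)=\alpha\{1+O(\rho)\},\qquad 1-\beta_n(h)=\Psi(h)\{1+O(\rho)\}, \tag{4}$$

whenever an explicit rate $\rho$ is small. Here $\Psi(h)$ is a weighted noncentral chi-squared probability. Theorem 2 gives a closed form for $\Psi(h)$ in a range that includes $h_{\rm ew}$. For fixed $\pi$, a fixed smooth $\Delta$, and bandwidth ranges on which $\rho\to0$, Theorem 3 shows that, as $t\to\infty$,

$$\inf_h\log\{1-\beta_n(h)\}=-\frac t2+\sqrt t\,\Big\{\min_hJ(h)+o(1)\Big\}, \tag{5}$$

where $J$ is explicit and free of $n$.

The proof embeds the errors in Brownian motion and completes the resulting martingale to an exactly Gaussian vector. Both devices are known; see Belloni and Oliveira (2018), Eldan, Mikulincer, and Zhai (2020), and Cattaneo, Masini, and Underwood (2025). Our work lies in building a completion adapted to the bandwidth and in removing the added noise with small relative error. The bounds for shifted Gaussian balls follow ideas of Kuelbs, Li, and Linde (1994).

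Section 2 states the approximations, and Section 3 applies them to bandwidth choice. Section 4 works out two examples, and Section 5 concludes. Assumptions and proofs are in the Appendix.

## 2. NONPARAMETRIC KERNEL TESTING

Let $\widehat\theta$ be the least squares estimator, $\widehat e_i=Y_i-m_{\widehat\theta}(X_i)$, and $\widehat\sigma^2=n^{-1}\sum\widehat e_i^2$. Define $U_n\ge0$ by

$$U_n^2=\frac1{n\widehat\sigma^2}\sum_{i=1}^n\sum_{j=1}^n\widehat e_i\,K\Big(\frac{X_i-X_j}h\Big)\widehat e_j .$$

The critical value comes from the Gaussian regression bootstrap:

- Keep the regressors fixed and set $Y_i^*=m_{\widehat\theta}(X_i)+\widehat\sigma N_i$, with $N_i$ iid standard normal.
- Refit the model and compute $U_n^*$. Let $c_\alpha^*$ be its $1-\alpha$ quantile given the data, and reject when $U_n>c_\alpha^*$.

This is the bootstrap test of GG. Their statistic is $U_n^2-K(0)$ times a positive factor that depends on the data only through the regressors, and their bootstrap statistic has the same factor. We set $\alpha_n(h)=P(U_n>c_\alpha^*\mid\mathcal H_0)$ and $\beta_n(h)=P(U_n>c_\alpha^*\mid\mathcal H_1)$.

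Let $A_h$ be the integral operator on $L^2(\pi)$ with kernel $K((x-y)/h)$. Let $\Pi$ project onto the orthogonal complement of the components of $\dot m_{\theta_0}$. On the range of $\Pi$, the operator $\Pi A_h\Pi$ has an orthonormal eigenbasis $\varphi_k$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$. With $\mu_k=\int\Delta\varphi_k\pi$ and iid standard normal $Z_k$, put

$$Q_t=\sum_k\lambda_k(Z_k+\sqrt t\mu_k)^2,\qquad F_t(x)=P(Q_t^{1/2}\le x).$$

Define $c_\alpha=c_\alpha(h)$ by $F_0(c_\alpha)=1-\alpha$, and set

$$\Psi(h)=F_t(c_\alpha),\qquad \|\Delta\|_h^2=\sum_k\mu_k^2/\lambda_k\le\infty .$$

We call $\Delta$ *smooth* at $h$ if $\|\Delta\|_h<\infty$. Equivalently, up to a linear combination of the components of $\dot m_{\theta_0}$, it agrees $\pi$-almost everywhere with a function in the reproducing kernel Hilbert space of $K((x-y)/h)$.

The rate is built from

$$\begin{aligned}
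L&=\log(n/\alpha)+\min(t,\,t^2h^d),\\
\Lambda&=(L/h^d)^{1/2}+\min(L,\sqrt t\,\|\Delta\|_h),\\
\delta&=\{(Lh^d/n)^{1/4}+t/\sqrt n\}\log^2n,
\end{aligned}$$

with $0\cdot\infty=0$. Put $\rho=\Lambda\delta$ for bounded regressors. Otherwise put $\rho=L^{c_*}\Lambda\delta$, where $c_*$ is a sufficiently large constant determined by the assumptions. Finally, let $\eta=0$ for sub-Gaussian errors, and let $\eta=n\{L\log n/(nh^d)\}^{q/4}$ if the errors have only $q\ge4$ moments.

**Theorem 1.** Let Assumptions A.1–A.3 hold. There are $c,C>0$, depending only on the constants and the kernel in those assumptions, such that the following holds for all $n\ge3$, $0<\alpha\le1/2$, $t\ge0$, and $0<h\le\bar h$ with $\rho\le c$.

a. Under $\mathcal H_0$ (so that $t=0$), $\;|\alpha_n(h)-\alpha|\le C(\rho\,\alpha+\eta)$.

b. Under $\mathcal H_1$, $\;|1-\beta_n(h)-\Psi(h)|\le C\{\rho\,\Psi(h)+\eta\}$.

Both bounds also hold for the test that uses $c_\alpha$ in place of $c_\alpha^*$.

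The bounds are uniform, so $\pi$ and $\Delta$ may vary with $n$. This is needed for autoregressions, whose stationary law depends on the alternative.

To interpret $\rho$, take bounded regressors, sub-Gaussian errors, and a small $\epsilon>0$. Under $\mathcal H_0$ we have $\rho=\{\log^3(n/\alpha)/(nh^d)\}^{1/4}\log^2n$, so very small levels are allowed. Under $\mathcal H_1$ with $\alpha$ fixed, $\rho\to0$ in each of the following cases:

- uniformly over $n^{-1/2}\le h^d\le\bar h^d$, if $t\le n^{1/5-\epsilon}$;
- at $h\asymp t^{-3/(2d)}$, if $t\to\infty$ and $t\le n^{1/4-\epsilon}$;
- at a fixed $h$ with $\|\Delta\|_h$ bounded, if $t\le n^{1/3-\epsilon}$.

Example 2 shows, for the test based on $c_\alpha$, that the exponent $1/3$ cannot be increased.

For a closed form, let $z=\Phi^{-1}(1-\alpha)$, $v_h=(2\sum\lambda_k^2)^{1/2}$, and

$$r=\frac{t\sum\lambda_k\mu_k^2}{v_h},\qquad \kappa=\frac{4\sum\lambda_k^3}{3v_h^3},\qquad \kappa'=\frac{2\sum\lambda_k^2\mu_k^2}{v_h\sum\lambda_k\mu_k^2}.$$

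**Theorem 2.** Let the conditions of Theorem 1 hold with $\alpha$ fixed, and let $h^d(1+r)^4$ be sufficiently small. Then $(c_\alpha^2-\sum\lambda_k)/v_h=z+\kappa(z^2-1)+O(h^d)$, and

$$1-\beta_n(h)=\Phi\big(z-r+\kappa r(2z-r)+\kappa'r(r-z)\big)\big[1+O\{\rho+h^d(1+r)^4\}\big]+O(\eta). \tag{6}$$

For fixed $\pi$ and $\Delta$ and $h\to0$, we have $r\asymp th^{d/2}$ and $\kappa\asymp\kappa'\asymp h^{d/2}$ (see Section A.4). The coefficient $\kappa'$ accounts for the larger variance under $\mathcal H_1$ and has no counterpart in (3). At $h_{\rm ew}$ we have $h^dr^4\to0$ but $\kappa'r^3\asymp1$. Omitting this term therefore changes the leading expression in (6) by a factor that does not tend to 1.

## 3. POWER FUNCTION–BASED BANDWIDTH CHOICE

The problem posed by GG is to maximize $\beta_n(h)$ while keeping $\alpha_n(h)$ within a fixed tolerance of $\alpha$. Its solution is governed by

$$J(h)=c_\alpha(h)\,\|\Delta\|_h .$$

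**Theorem 3.** Let Assumptions A.1–A.3 hold with sub-Gaussian errors. Let the null model, $\pi$, $\Delta$, and $\alpha\le1/2$ be fixed, and let $t=t_n\to\infty$. Let $H_n=[\underline h_n,\bar h]$ satisfy $\underline h_n\to0$ and $\sup_{h\in H_n}\rho\to0$.

a. $\sup_{H_n}|\alpha_n(h)-\alpha|\to0$. If $h_n^\circ$ minimizes $\Psi$ over $H_n$, then

$$\frac{1-\beta_n(h_n^\circ)}{\inf_{H_n}\{1-\beta_n(h)\}}\to1 .$$

b. For any $h_n\in H_n$, $\;\liminf t^{-1}\log\{1-\beta_n(h_n)\}\ge-1/2$. This sequence converges to $-1/2$ if and only if $th_n^d\to\infty$.

c. If $h_n\in H_n$ and $h_n\asymp t^{-3/(2d)}$, then $-\log\{1-\beta_n(h_n)\}\asymp\sqrt t$.

d. Suppose that $\Delta$ is smooth at some $h\le\bar h$. Then the minimizers of $J$ over $(0,\bar h]$ form a nonempty compact set $\mathcal M\subset(0,\bar h]$. Expansion (5) holds with the infimum over $H_n$, and each fixed $h\in\mathcal M$ attains it. If $h_n\in H_n$ has type II error within a bounded factor of the infimum, then $\operatorname{dist}(h_n,\mathcal M)\to0$.

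The condition on $\rho$ holds with $\underline h_n^d=n^{-1/2}$ for bounded regressors and $t\le n^{1/5-\epsilon}$. For unbounded regressors it holds when $t$ is at most a sufficiently small power of $n$. In both cases $H_n$ eventually contains $h_{\rm ew}$.

By part (a), the size constraint eventually excludes no bandwidth in $H_n$. By parts (b) and (c), every fixed bandwidth has a type II error smaller than that of $h_{\rm ew}$ by the factor $\exp\{-t/2+o(t)\}$. This gain requires no knowledge of $\Delta$. Part (d) selects among fixed bandwidths when a particular shape is of interest.

## 4. EXAMPLES

Both examples have $d=1$, the Gaussian kernel, and the simple null hypothesis $m=0$.

**Example 1.** Let $\{X_i\}$ be a stationary Gaussian first-order autoregression, independent of sub-Gaussian errors. Let $\Delta(x)\propto\exp\{-x^2/(2b^2)\}$, with $\sqrt2\,b\le\bar h$. Since $\pi>0$ everywhere, $\|\Delta\|_h$ is the reproducing kernel norm. Its square is proportional to $h^{-1}\int\exp\{-(b^2-h^2/2)\omega^2\}\,d\omega$. Hence

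$$J(h)^2\propto\frac{c_\alpha(h)^2}{h\sqrt{2b^2-h^2}}\qquad\text{for }h<\sqrt2\,b,$$

and $J(h)=\infty$ otherwise. The limiting optimal bandwidths thus lie strictly between 0 and $\sqrt2\,b$. As $h\to0$, $Q_0$ has mean $K(0)$ and vanishing variance, so $c_\alpha(h)^2\to K(0)$. The minimizers of $J$ are therefore $b\{1+o(1)\}$ as $b\to0$: the best bandwidth for a narrow bump is its width.

**Example 2.** Let the $X_i$ be iid uniform on $[0,1]$, independent of bounded errors with $\sigma=1$ and $Ee_1^3>0$. Fix $h$ and $\alpha$, take $\Delta=\varphi_1>0$, and let $t=n^a$. Then

$$\frac{P(U_n\le c_\alpha\mid\mathcal H_1)}{\Psi(h)}\longrightarrow\begin{cases}1,&0<a<1/3,\\0,&1/3<a<1/2.\end{cases} \tag{7}$$

The first case follows from Theorem 1. The second is proved in Section A.6.

## 5. CONCLUSION

We have approximated the size and type II error of the bootstrap kernel test with small relative error. Under the conditions of Theorem 3, this shows that a fixed bandwidth is exponentially better than the bandwidth suggested by the additive expansion.

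The results do not contain those of GG in every case. We allow fixed bandwidths and need no joint densities for the regressors, but we ask more of the kernel, the estimator, and the tails. At a fixed level and with sub-Gaussian errors, our size bound improves on their $O(h^{d/2})$ only when $nh^{3d}$ exceeds a power of $\log n$. All bandwidths considered here are nonrandom, and the effect of estimating $\Delta$ from the test sample is not covered.

## APPENDIX: ASSUMPTIONS AND PROOFS

### A.1 Assumptions

**Assumption A.1.** (a) For some filtration, $X_i$ is $\mathcal F_{i-1}$-measurable, and $e_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. The $e_i$ are identically distributed with mean 0 and variance $\sigma^2>0$. Either $E|e_1|^q\le C$ for some $q\ge4$, or $E\exp(ce_1^2)\le C$ (the sub-Gaussian case).

(b) $\{X_i\}$ is strictly stationary, with strong mixing coefficients at lag $j$ at most $Ce^{-cj}$. The density satisfies $\pi\le C$, and $\pi\ge c$ on some fixed cube. Either $|X_1|\le C$, or $E\exp(|X_1|^\gamma)\le C$ for some $\gamma>0$.

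(c) $K(x)=\int e^{i\omega^\top x}\widehat K(\omega)\,d\omega$ is a symmetric probability density. Moreover, $\widehat K>0$ almost everywhere, and $\widehat K(\omega)\prod_j(1+\omega_j^2)$ is bounded and integrable.

(d) The upper limit $\bar h<\infty$ for the bandwidth is fixed.

**Assumption A.2.** The parameter set $\Theta\subset\mathbb R^p$ is compact and convex, and $\theta_0$ is a fixed interior point. The function $m_\theta(x)$ has three continuous derivatives in $\theta$, each bounded by $C(1+|x|)^C$. For all $\theta\in\Theta$, $\int(m_\theta-m_{\theta_0})^2\pi\ge c|\theta-\theta_0|^2$. The original and bootstrap estimators are least squares estimators over $\Theta$. A simple null hypothesis ($p=0$) is allowed.

**Assumption A.3.** $|\Delta(x)|\le C(1+|x|)^C$, $\int\Delta^2\pi=1$, and $\int\Delta\,\dot m_{\theta_0}\pi=0$.

Assumption A.1(c) holds for the Gaussian kernel and for the self-convolutions of the product Epanechnikov and quartic kernels. It makes $A_h$ injective, because $\langle f,A_hf\rangle=0$ forces the Fourier transform of $f\pi$ to vanish. In particular, $\sum\mu_k^2=1$.

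### A.2 Technical Lemmas

We take $\sigma=1$, and let the constants $c,C$ change from line to line. We use four standard facts about $Z=(Z_k)$; see Bogachev (1998).

- *Ehrhard's inequality:* $\Phi^{-1}(P(Z\in B))$ is concave under Minkowski averages of convex sets $B$. Hence $\Phi^{-1}\circ F_t$ and $\log F_t$ are concave.
- *Isoperimetry:* adding an $\ell^2$-ball of radius $y$ to $B$ raises $\Phi^{-1}(P(Z\in B))$ by at least $y$.
- *The Khatri–Šidák inequality:* a symmetric convex set and a symmetric slab are nonnegatively correlated.
- *The Cameron–Martin formula:* for $f\in\ell^2$ and symmetric $B$,

$$P(Z+f\in B)=e^{-|f|^2/2}E\big[e^{\langle f,Z\rangle}1\{Z\in B\}\big]\ge e^{-|f|^2/2}P(Z\in B). \tag{A.1}$$

The equality in (A.1) and the Cauchy–Schwarz inequality give

$$F_t(x)\le\exp(-t/2+x\sqrt t\,\|\Delta\|_h). \tag{A.2}$$

**Lemma A.1.** Let $x_0=c_{1/2}$ and $\bar F_0=1-F_0$.

(a) $\lambda_1\le Ch^d$, $\sum\lambda_k\le K(0)$, $\sum\lambda_k^2\ge ch^d$, and $c\le x_0\le C$.

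(b) For $0\le a\le c$ and $0\le y\le ch^{-d/2}$,

$$\log F_t(x_0-a)\ge-\tfrac12(\sqrt t-y)^2-C(1+a^2h^{-d}+y^4h^d).$$

(c) For $x\ge x_0-ch^{d/2}$, we have $F_t(x)\ge e^{-CL}$ and $(\log F_t)'(x)\le C\Lambda$.

(d) $c_\alpha\le x_0+Czh^{d/2}$. On $[x_0-ch^{d/2},c_\alpha+ch^{d/2}]$,

$$ch^{-d/2}\le-(\log\bar F_0)'\le C(L/h^d)^{1/2}.$$

*Proof.* (a) Schur's test gives $\|A_h\|\le Ch^d$, and $\operatorname{tr}A_h=K(0)$. Let $\lambda_k'$ be the eigenvalues of the same kernel under Lebesgue measure on the cube in Assumption A.1(b). The min–max principle gives $\lambda_k\ge c\lambda'_{k+p}$. For small $h$, we have $\sum\lambda_k'^2\ge ch^d$ and $\lambda_1'\le h^d$. On compact subsets of $(0,\bar h]$, $\lambda'_{p+1}$ is positive and continuous. Together these give $\sum\lambda_k^2\ge ch^d$.

Take $N=\lceil Ch^{-d}\rceil$ so large that $\sum_{k>N}\lambda_k^2\le K(0)^2/N\le\frac12\sum\lambda_k^2$. Then $\sum_{k\le N}\lambda_k\ge c$. The variable $Q'=\sum_{k\le N}\lambda_kZ_k^2$ satisfies

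$$P(Q'\le y)\le E e^{1-Q'/y}\le e(1+2c/y)^{-1/2}.$$

So $P(Q'\ge c_1)\ge3/4$ for some $c_1>0$, and $c_1\le x_0^2\le2K(0)$.

(b) The event $\{Q'\ge c_1,\ Q_0\le x_0^2\}$ has probability at least $1/4$. Multiply $Z_1,\dots,Z_N$ by $\sqrt{1-b}$, where $0\le b\le1/2$. On this event, $Q_0$ falls by at least $c_1b$. The likelihood ratio of the new law has second moment $(1-b^2)^{-N/2}$, so the Cauchy–Schwarz inequality gives

$$P(Q_0\le x_0^2-c_1b)\ge\tfrac1{16}(1-b^2)^{N/2}. \tag{A.3}$$

Let $B$ be the set of sequences $(w_k)$ with

$$\sum\lambda_kw_k^2\le(x_0-a)^2-(2y+y^2)\lambda_1,\qquad \Big|\sum\lambda_k\mu_kw_k\Big|\le\lambda_1 .$$

By (A.3) and the Khatri–Šidák inequality, $\log P(Z\in B)\ge-C(1+a^2h^{-d}+y^4h^d)$. On $B$ we have $\sum\lambda_k(w_k+y\mu_k)^2\le(x_0-a)^2$. Now apply (A.1) with $f=(\sqrt t-y)\mu$.

(c) Take $a=c\min\{1,(Lh^d)^{1/2}\}$. Apply (b) with $y=\sqrt t$ if that value is admissible, and with $y=0$ otherwise. This gives $F_t(x_0-a)\ge e^{-CL}$. By concavity, for $x\ge x_0-a/2$,

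$$(\log F_t)'(x)\le\frac2a\log\frac{F_t(x_0-a/2)}{F_t(x_0-a)}\le\frac{CL}a .$$

This proves the claim if $Lh^d\le1$. If $Lh^d>1$, it gives the bound $CL$. In that case (A.2), together with (b) for $y=0$, also gives the bound $C(\sqrt t\|\Delta\|_h+h^{-d})$, and $h^{-d}\le(L/h^d)^{1/2}$.

(d) The function $\psi=\Phi^{-1}\circ F_0$ is concave and vanishes at $x_0$. By (b), $\psi(x_0-2ch^{d/2})\ge-C$. Thus $\psi'\le Ch^{-d/2}$ to the right of $x_0-ch^{d/2}$. Isoperimetry gives $\psi'\ge\lambda_1^{-1/2}\ge ch^{-d/2}$, which also bounds $c_\alpha$. Finally, $-(\log\bar F_0)'=\psi'\phi(\psi)/\{1-\Phi(\psi)\}$, and $-C\le\psi\le z+C\le C\sqrt L$ on the stated interval. ∎

From now until the end of Section A.3, assume $\rho\le c$. Put

$$\varepsilon=\{L\log n/(nh^d)\}^{1/2},\qquad u=\{(L\log n+t)/n\}^{1/2}.$$

The definitions give $t\le CL/h^d$ and

$$nh^d\ge L^3\log^8n,\quad L\varepsilon\le(\Lambda\delta)^2,\quad u\le C\varepsilon,\quad \{(\varepsilon h^d)^{1/2}+\sqrt n\,u^2\}\log n\le C\delta. \tag{A.4}$$

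Fix a large constant $C_0$. Let $\mathcal D$ be a centered cube of side $R\ge1$, tiled by half-open cells of side $h$, such that $nP(X_1\notin\mathcal D)\le Ce^{-C_0L}$. We can take $R\le C$ for bounded regressors and $R\le CL^{1/\gamma}$ otherwise.

Write $a\lesssim b$ for $|a|\le CR^Cb$. Until the end of Section A.3, $O(\cdot)$ has the same meaning. For large $c_*$, each quantity below that is $\lesssim\Lambda\delta$ is at most $C\rho$, and hence as small as needed. By the Cauchy–Schwarz inequality, the $\pi$-integrals over $\mathcal D^c$ of the polynomially bounded functions used below are at most $C/n$.

Skorokhod's theorem (Hall and Heyde 1980, thm. A.1) provides a Brownian motion $B$ and a stopping time $\tau$ such that $B_\tau$ has the law of $e_1$, $E\tau=1$, and $E\tau^j\le C^j\Gamma(j+1)E|e_1|^{2j}$ for real $j\ge1$. Using independent auxiliary randomness, draw $(B^i,\tau_i)$ from the conditional law of $(B,\tau)$ given $B_\tau=e_i$. Enlarge $\mathcal F_i$ to include the pairs up to time $i$. The $i$th pair is then independent of $\mathcal F_{i-1}$. For $\zeta_i=1+e_i^2+\tau_i$, we have $E\zeta_i^{q/2}\le C$ under $q$ moments, and $E\exp(2c_2\sqrt{\zeta_i})\le C$ for some $c_2>0$ in the sub-Gaussian case.

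**Lemma A.2.** Let $\xi_i$ be one of $1,e_i,e_i^2,\tau_i$, with mean $\bar\xi$. Let $|w|\le1$ and $P(w(X_1)\ne0)\le Cv$, where $v=h^d$ or $v=1$. For any fixed $C_1$,

$$\Big|\frac1n\sum_i\xi_iw(X_i)-\bar\xi\int w\pi\Big|\le C\Big(\frac{vL\log n}n\Big)^{1/2}$$

outside two events. The first has probability at most $Ce^{-C_1L}$. The second does not depend on $w$ and has probability at most $C(e^{-C_1L}+\eta)$.

*Proof.* For centered, bounded, geometrically strongly mixing variables, Theorem 2 of Merlevède, Peligrad, and Rio (2009) bounds the probability that a sum of $n$ terms exceeds $x$ in modulus by

$$2\exp\{-cx^2/(nv_*+1+x\log^2n)\}.$$

Here $v_*$ is the variance of one term plus twice the sum of the absolute autocovariances. For $w(X_i)$ we have $v_*\le C\sum_{j\ge0}\min(v,e^{-cj})\le Cv\log n$. With (A.4), this proves the case $\xi_i=1$. It also gives $\sum|w(X_i)|\le Cnv$ with the required probability.

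For the other cases, let $\ell=\{L\log n/(nv)\}^{1/2}\le C\varepsilon$ and $\xi_i'=\xi_i1\{\zeta_i\le b\}$. Take $b=1/\ell$ under $q$ moments, and $b=(c_2/\ell)^2$ in the sub-Gaussian case. In both cases $E[\zeta_i^2e^{\ell\zeta_i}1\{\zeta_i\le b\}]\le C$ and $|E\xi_i'-\bar\xi|\le C\ell$. Taylor's formula gives $Ee^{s(\xi_i'-\bar\xi)}\le e^{C\ell|s|}$ for $|s|\le\ell$. Therefore

$$\exp\Big\{\pm\ell\sum_{i\le j}w(X_i)(\xi_i'-\bar\xi)-C\ell^2\sum_{i\le j}|w(X_i)|\Big\}$$

is a supermartingale in $j$. Markov's inequality bounds the truncated sum by $C\ell nv+C_1L/\ell$, as required. The second exceptional event is that $\max\zeta_i>b$ for one of the two values of $v$. Its probability is at most $Cn\varepsilon^{q/2}$ or $Cne^{-c/\varepsilon}$, respectively. This suffices because $L\varepsilon$ is small. ∎

Let $\mathbb H$ be the reproducing kernel Hilbert space with representers $k_x=K((\cdot-x)/h)$ and norm $\|\cdot\|$. Let $g_1,\dots,g_p$ be an $L^2(\pi)$-orthonormal basis for the span of the components of $\dot m_{\theta_0}$. By Assumption A.2, these functions have polynomial growth. Define

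$$\chi(x)=k_x-\sum_jg_j(x)\int g_j(y)k_y\,\pi(y)\,dy,\qquad \Sigma=\int\chi\otimes\chi\;\pi,$$

so that $\langle\chi(x),f\rangle=(\Pi f)(x)$. Also let $\bar m_\theta=\int_0^1\dot m_{\theta_0+s(\theta-\theta_0)}\,ds$.

Let $\mathcal E$ be the event that all $X_i$ lie in $\mathcal D$ and the following two conditions hold. First,

$$\frac1n\sum_i\xi_iw(X_i)1\{X_i\in I\}-\int_Iw\pi\lesssim\varepsilon h^d \tag{A.5}$$

for $\xi_i\in\{1,\tau_i\}$, $w\in\{1,\Delta,g_j,g_jg_l\}$, and every box $I$ within a cell. Second,

$$\frac1n\sum_i\xi_iw(X_i)-\bar\xi\int w\pi\lesssim u \tag{A.6}$$

for all four choices of $\xi_i$, and for $w$ among $1,g_j,g_jg_l,\Delta g_j,\|\chi\|^2$ and the entries of $\ddot m_{\theta_0}$, $\bar m_\theta$, and $\bar m_\theta\bar m_\theta^\top$, $\theta\in\Theta$.

To bound $P(\mathcal E^c)$, apply Lemma A.2 to the rescaled positive and negative parts of these functions on $\mathcal D$. Use boxes with corners on a grid of mesh $h/n$, and values of $\theta$ in a $1/n$-net. There are at most $n^C$ cases. Other boxes lie between two grid boxes, and other values of $\theta$ are covered by Lipschitz continuity. Since $L\ge\log n$, a large $C_1$ gives

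$$P(\mathcal E^c)\le C(e^{-C_0L}+\eta). \tag{A.7}$$

The next lemma is deterministic, and is formulated to cover the bootstrap as well.

**Lemma A.3.** Suppose that the conditions defining $\mathcal E$ hold. Let $Y_i=m_\vartheta(X_i)+\Delta_n(X_i)+e_i$, where $\vartheta\in\Theta$, $|\vartheta-\theta_0|\lesssim u$, and $\Delta_n$ is $\sqrt{t/n}\,\Delta$ or 0. Put

$$S=\frac1{\sqrt n}\sum_i\widehat e_ik_{X_i},\qquad \bar S=\sqrt n\int\Delta_n(x)k_x\,\pi(x)\,dx,$$

$$M=\frac1{\sqrt n}\sum_ie_i\chi(X_i),\qquad V=\frac1n\sum_i\tau_i\,\chi(X_i)\otimes\chi(X_i).$$

(a) There is a nonrandom operator $\Omega\succeq\Sigma$ such that $V\preceq\Omega$. Both $\Omega-V$ and $\Omega-\Sigma$ have operator norm $\lesssim\varepsilon h^d$ and trace $\lesssim\varepsilon$. Moreover, $\operatorname{tr}(V-\Sigma)\lesssim u$.

(b) $|\widehat\theta-\theta_0|+|\widehat\sigma-1|\lesssim u$ and $\|S-M-\bar S\|\lesssim\sqrt n\,u^2$.

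*Proof.* (a) For $T\subset\{1,\dots,d\}$, let $\partial_T$ differentiate once in each coordinate in $T$. Set

$$\mathcal N(f)^2=\sum_Th^{2|T|}\int_{\mathcal D}(\partial_Tf)^2+\int f^2\pi .$$

Each $f\in\mathbb H$ has the form $f(x)=\int a(\omega)e^{i\omega^\top x/h}\widehat K(\omega)\,d\omega$, with $\|f\|^2=\int|a|^2\widehat K$. By Assumption A.1(c), the $\partial_Tf$ are continuous, and Plancherel's identity gives $\mathcal N(f)^2\le Ch^d\|f\|^2$. The functional $f\mapsto h^{|T|}\partial_Tf(x)$ has squared norm $\int\widehat K\prod_{j\in T}\omega_j^2\le C$. Hence $\mathcal N(f)^2=\langle f,\Omega_0f\rangle$, where $\|\Omega_0\|\le Ch^d$ and $\operatorname{tr}\Omega_0\lesssim1$.

In one dimension, for $x\in[a,a+h)$,

$$f(x)=\frac1h\int_a^{a+h}f(y)\,dy+\int_a^{a+h}f'(y)\Big(1\{y<x\}-\frac{a+h-y}h\Big)dy .$$

Let $\nu$ be a signed measure on $\mathcal D$ with $\nu(I)\lesssim\varepsilon h^d$ for every box within a cell. Applying the identity in each coordinate on each cell gives $\int f\,d\nu\lesssim\varepsilon\sum_Th^{|T|}\int_{\mathcal D}|\partial_Tf|$. The Leibniz rule and the Cauchy–Schwarz inequality then yield

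$$\int f\,d\nu\lesssim\varepsilon\,\mathcal N(f),\qquad \int f^2\,d\nu\lesssim\varepsilon\,\mathcal N(f)^2. \tag{A.8}$$

Write $\Pi f=f-\sum f_jg_j$, where $|f_j|\le\mathcal N(f)$. Expand its square and apply (A.8) to the measures in (A.5). This gives

$$\langle f,Vf\rangle-\int_{\mathcal D}(\Pi f)^2\pi\lesssim\varepsilon\,\mathcal N(f)^2 .$$

The part of $\Sigma$ coming from $\mathcal D^c$ is nonnegative, with trace at most $C/n\le C\varepsilon h^d$. So $\Omega=\Sigma+CR^C\varepsilon\,\Omega_0$ has the stated properties. The last claim is (A.6) with $w=\|\chi\|^2$.

(b) Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product, and put $f=m_{\widehat\theta}-m_{\theta_0}=(\widehat\theta-\theta_0)^\top\bar m_{\widehat\theta}$. The least squares property, Assumption A.2, and (A.6) give

$$c|\widehat\theta-\theta_0|^2\le\langle f,f\rangle_n\le2\langle Y-m_{\theta_0},f\rangle_n\lesssim u|\widehat\theta-\theta_0| .$$

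Thus $|\widehat\theta-\theta_0|\lesssim u$, and $\widehat\theta$ is interior. By Taylor's formula, uniformly in $i$,

$$\widehat e_i=e_i+\Delta_n(X_i)-\sum_ja_jg_j(X_i)+O(u^2),\qquad a_j\lesssim u. \tag{A.9}$$

This and (A.6) give $\widehat\sigma-1\lesssim u$. Expand the normal equations $\langle\dot m_{\widehat\theta},\widehat e\rangle_n=0$ at $\theta_0$. Since $\langle\ddot m_{\theta_0},e\rangle_n\lesssim u$, we get $\langle g_j,\widehat e\rangle_n\lesssim u^2$. Then (A.6) and Assumption A.3 give $a_j=\langle g_j,e\rangle_n+O(u^2)$.

By (A.8), for $w=\Delta$ and $w=g_j$,

$$\Big\|\frac1n\sum_iw(X_i)k_{X_i}-\int w(x)k_x\,\pi(x)\,dx\Big\|\lesssim\varepsilon h^{d/2}\le u .$$

Substituting (A.9) into $S$ completes the proof. ∎

**Lemma A.4.** There are $\mathcal F_n$-measurable $M'$ and $V'\preceq\Omega$ that equal $M$ and $V$ whenever $V\preceq\Omega$, with the following property. If $W$ is conditionally $N(0,\Omega-V')$ given $\mathcal F_n$, then $M'+W\sim N(0,\Omega)$.

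*Proof.* Write $\chi_i=\chi(X_i)$ and $V_0=0$. Recursively, let

$$b_i=\sup\{b\ge0:V_{i-1}+b\,\chi_i\otimes\chi_i/n\preceq\Omega\},\qquad \tau_i'=\min(\tau_i,b_i),$$

and $V_i=V_{i-1}+\tau_i'\chi_i\otimes\chi_i/n$. Set $V'=V_n$ and $M'=n^{-1/2}\sum_iB^i_{\tau_i'}\chi_i$. If $V\preceq\Omega$, induction gives $\tau_i'=\tau_i$ for all $i$.

Both $b_i$ and $\chi_i$ are $\mathcal F_{i-1}$-measurable. Optional stopping, applied successively for $i=n,\dots,1$, gives

$$E\exp\{\sqrt{-1}\,\langle f,M'\rangle+\tfrac12\langle f,V'f\rangle\}=1,\qquad f\in\mathbb H .$$

All the exponentials involved are bounded by $e^{\langle f,\Omega f\rangle/2}$. Conditioning on $\mathcal F_n$ now shows that $M'+W$ has characteristic functional $e^{-\langle f,\Omega f\rangle/2}$. ∎

**Lemma A.5.** Let $\Upsilon_1,\Upsilon_2,\Upsilon_1',\Upsilon_2'$ be random variables, with $\Upsilon_1'$ and $\Upsilon_2'$ equal in law. Let $\mathcal E_1$ be an event and $\mathcal E_2$ the whole sample space. Suppose that, for some $s>0$ and all $y\ge0$,

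$$P(|\Upsilon_j'-\Upsilon_j|>y\mid\Upsilon_j,1_{\mathcal E_j})\le2e^{-y/s}\quad\text{on }\mathcal E_j,\qquad j=1,2 .$$

Let $F$ be the distribution function of $\Upsilon_2$, and let $x$ satisfy $F(x+y)\le2F(x)e^{y/(4s)}$ for all $y\ge0$. Then, with $b=2s\log n$ and $\epsilon=CF(x)/n+P(\mathcal E_1^c)$,

$$F(x-2b)-\epsilon\le P(\Upsilon_1\le x)\le F(x+2b)+\epsilon .$$

*Proof.* Let $G_j(w)=P(\Upsilon_j\le w,\mathcal E_j)$, and let $H$ be the common distribution function of the $\Upsilon_j'$. Conditioning and Fubini's theorem give, for $a\ge0$,

$$(1-2e^{-a/s})\,G_j(w)\le H(w+a), \tag{A.10}$$

$$H(w)\le G_j(w+a)+\frac2s\int_a^\infty G_j(w+y)e^{-y/s}\,dy+P(\mathcal E_j^c). \tag{A.11}$$

Use (A.10) with $j=1$, $a=2s$, and then (A.11) with $j=2$, $a=0$. This gives the preliminary bound $G_1(x+y)\le CF(x)e^{y/(4s)}$ for $y\ge0$. With $a=b$, the two inequalities now give

$$(1-2n^{-2})\,G_1(x)\le H(x+b)\le F(x+2b)+CF(x)e^{-b/(2s)},$$

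$$(1-2n^{-2})\,F(x-2b)\le H(x-b)\le G_1(x)+CF(x)e^{-b/s}+P(\mathcal E_1^c).$$

The result follows because $0\le P(\Upsilon_1\le x)-G_1(x)\le P(\mathcal E_1^c)$. ∎

### A.3 Proof of Theorem 1

**A.3.1 Nonrandom critical values.** Let $G\sim N(0,\Sigma)$ and $W_0\sim N(0,\Omega-\Sigma)$ be independent. If $\iota:\mathbb H\to L^2(\pi)$ is the natural map, then $A_h=\iota\iota^*$ and $\Sigma=\iota^*\Pi\iota$. So $G+\bar S$ has the law of $\sum_k(Z_k+\sqrt t\mu_k)\iota^*\varphi_k$. The $\iota^*\varphi_k$ are orthogonal with squared norms $\lambda_k$. Hence $\|G+\bar S\|$ has distribution function $F_t$.

Put $x_1=x_0/2$ and

$$\Upsilon_1=\max(\|M'+\bar S\|,x_1),\qquad \Upsilon_1'=\max\{\|M'+W+\bar S\|^2-\operatorname{tr}(\Omega-\Sigma),\,x_1^2\}^{1/2}.$$

Define $\Upsilon_2$ and $\Upsilon_2'$ in the same way from $(G,W_0)$. By Lemma A.4, $\Upsilon_1'$ and $\Upsilon_2'$ are equal in law. On $\mathcal E$,

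$$|\Upsilon_1'-\Upsilon_1|\le\frac{2|\langle M+\bar S,W\rangle|}{\Upsilon_1}+\frac{\big|\|W\|^2-\operatorname{tr}(\Omega-V)\big|+|\operatorname{tr}(V-\Sigma)|}{x_1}.$$

Condition on $\mathcal F_n$ and use Lemma A.3(a). The first term is the modulus of a centered normal variable with variance $\lesssim\varepsilon h^d$. The centered quadratic term is subexponential, with scale at most a constant times the Hilbert–Schmidt norm of $\Omega-V$, which is $\lesssim\varepsilon h^{d/2}$. The remaining term is $\lesssim u$. The same bounds hold for $\Upsilon_2'-\Upsilon_2$. Thus the tail condition of Lemma A.5 holds with $\mathcal E_1=\mathcal E$ and $s\lesssim(\varepsilon h^d)^{1/2}+u$. By (A.4), $s\log n\lesssim\delta$.

Let $|x-c_\alpha|\le ch^{d/2}$ with $c$ small. Since $\Lambda s$ is small, Lemma A.1(c) supplies the growth condition of Lemma A.5. Also, $U_n=\|S\|/\widehat\sigma$ and $x\le C\sqrt L$. By Lemma A.3(b), on $\mathcal E$ the event $\{U_n\le x\}$ lies between the events $\{\Upsilon_1\le x\pm\delta_1\}$, where $\delta_1\lesssim\sqrt nu^2+ux\lesssim\delta$.

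Consequently there is a $\delta'$ with $\delta\le\delta'\lesssim\delta$ such that

$$F_t(x-\delta')-\epsilon_x\le P(U_n\le x)\le F_t(x+\delta')+\epsilon_x, \tag{A.12}$$

where $\epsilon_x=CF_t(x)/n+2P(\mathcal E^c)$.

When $\bar S=0$, apply Lemma A.5 to the negatives of the four variables. The growth condition follows from Lemma A.1(d); to the left of the interval there, use $1\le2\bar F_0(\min(x,x_0))$. After enlarging $\delta'$ by a constant factor, we obtain

$$\bar F_0(x+\delta')-\bar\epsilon_x\le P(U_n>x)\le\bar F_0(x-\delta')+\bar\epsilon_x, \tag{A.13}$$

where $\bar\epsilon_x=C\bar F_0(x)/n+2P(\mathcal E^c)$.

**A.3.2 Bootstrap critical values.** Condition on an outcome in $\mathcal E$. The bootstrap sample has the form in Lemma A.3, with $\vartheta=\widehat\theta$, $\Delta_n=0$, and errors $\widehat\sigma N_i$. These errors are embedded in Brownian motion at the constant time $\widehat\sigma^2$. Keep $L,\varepsilon,u,\delta$, and the values $\bar\xi$ unchanged.

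Since $\widehat\sigma^2-1\lesssim u\le C\varepsilon$, conditions (A.5) and (A.6) for the new stopping times follow from those for $\xi_i=1$. For the new errors and their squares, (A.6) follows from the supermartingale argument of Lemma A.2 with $v=1$. It fails with conditional probability at most $Ce^{-C_0L}\le C\alpha/n$. So (A.13) holds for the bootstrap law $P^*$, with this failure probability and a possibly larger $\delta'\lesssim\delta$.

By Lemma A.1(d),

$$P^*(U_n^*>c_\alpha+2\delta')\le\alpha\{\exp(-c\delta'h^{-d/2})+C/n\}<\alpha,$$

because $\delta'h^{-d/2}\ge cn^{-1/4}$ and $\rho\le c$ forces $n$ to be large. In the same way, $P^*(U_n^*>c_\alpha-2\delta')>\alpha$. Therefore $|c_\alpha^*-c_\alpha|\le2\delta'$ on $\mathcal E$.

Now apply (A.12) and (A.13) at $x=c_\alpha\pm2\delta'$. By Lemma A.1(c) and (d), shifting the argument by at most $3\delta'$ changes $F_t(c_\alpha)$ and $\bar F_0(c_\alpha)$ by a relative amount at most $C\Lambda\delta'\le C\rho$. By Lemma A.1(c), a large $C_0$ gives $e^{-C_0L}\le\min\{\alpha,\Psi(h)\}/n$. Finally, $1/n\le C\rho$. With (A.7), this proves both bounds for both critical values. ∎

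### A.4 Proof of Theorem 2

Put $\varsigma=h^{d/2}$. Lemma A.1(a) gives $v_h\asymp\varsigma$ and $\kappa,\kappa'\le C\varsigma$. The variable $Q_t$ has mean $\sum\lambda_k+rv_h$, variance $v_h^2(1+2\kappa'r)$, and $j$th cumulant $2^{j-1}(j-1)!\sum\lambda_k^j(1+jt\mu_k^2)$. Let $\widetilde Q$ be its standardization, with cumulant generating function $\mathcal K$. For complex $|s|\le c/\varsigma$,

$$\mathcal K(s)=s^2/2+\gamma_3s^3+O(\varsigma^2|s|^4),\qquad \gamma_3=\kappa+O(\varsigma^2r).$$

Let $y\le C$ and $\bar y=1+|y|$, and suppose that $\varsigma\bar y^2$ is small. We claim that

$$P(\widetilde Q\le y)=\Phi(w)\{1+O(\varsigma^2\bar y^4)\},\qquad w=y-\gamma_3(y^2-1). \tag{A.14}$$

We use the classical conjugate method. Integrate along $s=s_0+i\omega$, where $s_0=\min(y,-1)$, and let $d\bar\omega$ be Lebesgue measure divided by the usual Fourier inversion constant. Then

$$P(\widetilde Q\le y)=\int e^{s^2/2-sw}\,e^{D(s)}\,\frac{d\bar\omega}{-s},\qquad D(s)=\mathcal K(s)-sy-s^2/2+sw .$$

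On this line, $|e^{s^2/2-sw}/s|\le C\Phi(w)e^{-\omega^2/2}$, because $|s_0-w|\le C$ and $\phi(w)\le C\bar y\,\Phi(w)$.

Put $D_1(s)=\gamma_3s(s^2-y^2+1)$. For $|\omega|\le\varsigma^{-1/2}$, we have $D=D_1+O(\varsigma^2|s|^4)$ and $|D_1|\le C\varsigma(\bar y^2+\omega^2)(1+|\omega|)\le C(1+|\omega|)$. Hence

$$|e^D-1-D_1|\le C\varsigma^2\bar y^4(1+|\omega|)^6e^{C|\omega|}.$$

For the remaining $\omega$, use the product formula for the noncentral chi-squared transform, in which the noncentral factors can only reduce the modulus. Lemma A.1(a) and concavity of the logarithm give

$$|e^{\mathcal K(s)-\mathcal K(s_0)}|\le\prod_k(1+c\omega^2\lambda_k^2/v_h^2)^{-1/4}\le(1+c\varsigma^2\omega^2)^{-c/\varsigma^2}.$$

Since $|D(s_0)|\le C$, the range $|\omega|>\varsigma^{-1/2}$ contributes $O(\varsigma^2\Phi(w))$. The same is true with $1+D_1$ in place of $e^D$. With that replacement, the whole integral equals

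$$\Phi(w)-\gamma_3(w^2-y^2)\phi(w)=\Phi(w)\{1+O(\varsigma^2\bar y^4)\}.$$

This proves (A.14).

Inverting (A.14) at $t=0$ gives the expansion of $c_\alpha^2$. For general $t$, the standardized value of $c_\alpha^2$ is

$$y=\{z-r+\kappa(z^2-1)+O(\varsigma^2)\}(1+2\kappa'r)^{-1/2}.$$

Therefore

$$w=z-r+\kappa r(2z-r)+\kappa'r(r-z)+O\{\varsigma^2(1+r)^3\}.$$

The remainder changes $\Phi(w)$ by a relative amount $O\{\varsigma^2(1+r)^4\}$. Theorem 1 now gives (6). ∎

For fixed $\pi$ and $f\in L^2(\pi)$, the approximate identity property gives $h^{-d}A_hf\to\pi f$ in $L^2(\pi)$ as $h\to0$. For fixed $\Delta$, it follows that $\sum\lambda_k\mu_k^2\sim h^d\int\Delta^2\pi^2$. Lemma A.1(a) and the Cauchy–Schwarz inequality then give the orders of $r$, $\kappa$, and $\kappa'$ stated after Theorem 2.

### A.5 Proof of Theorem 3

For $h>0$, the operator $\Pi A_h\Pi$ is continuous in Hilbert–Schmidt norm and has continuous trace. So the law of $Q_t$, the quantile $c_\alpha(h)$, and $\Psi(h)$ are continuous in $h$. Part (a) follows from Theorem 1, because $\rho$ is nondecreasing in $t$. In the other parts we may replace $1-\beta_n$ by $\Psi$. Part (c) follows from (6) with $r\asymp t^{1/4}$. Below, inner products and the norm $\|\cdot\|_2$ are those of $L^2(\pi)$.

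**A.5.1 Proof of (b).** By (A.1), $\Psi(h)\ge(1-\alpha)e^{-t/2}$. Suppose that $th_n^d\le b$ along a subsequence. For small fixed $s>0$, Lemma A.1(b) with $a=0$ and $y=s\sqrt t$ gives

$$t^{-1}\log\Psi(h_n)\ge-\tfrac12(1-s)^2-Cbs^4-o(1).$$

The limit of the right side exceeds $-1/2$ when $s$ is small. This proves necessity.

Conversely, let $th_n^d\to\infty$. For nonzero $f$ in the range of $\Pi$, define $\|f\|_h$ as for $\Delta$. By the Cauchy–Schwarz inequality, the acceptance ellipsoid lies in a half-space, which gives

$$\Psi(h)\le\Phi\Big(\frac{c_\alpha\|f\|_h-\sqrt t\,\langle f,\Delta\rangle}{\|f\|_2}\Big). \tag{A.15}$$

It suffices to treat subsequences along which $h_n$ converges in $[0,\bar h]$. The operators $B_n=h_n^{-d}\Pi A_{h_n}\Pi$ then converge strongly to an operator $B_\infty$. If $h_n\to0$, then $B_\infty f=\Pi(\pi f)$ on the range of $\Pi$. In all cases $B_\infty$ is self-adjoint and injective on that space, so its range is dense there.

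Choose $g$ with $B_\infty g$ close to $\Delta$, and put $f_n=B_ng$. Then $\|f_n\|_{h_n}^2=h_n^{-d}\langle g,B_ng\rangle=o(t)$. Since $c_\alpha$ is bounded, (A.15) gives

$$\limsup t^{-1}\log\Psi(h_n)\le-\frac{\langle B_\infty g,\Delta\rangle^2}{2\|B_\infty g\|_2^2}.$$

The right side can be made arbitrarily close to $-1/2$.

**A.5.2 Proof of (d).** By duality,

$$J(h)=\sup\{\langle f,\Delta\rangle: f=\Pi f,\ \langle f,A_hf\rangle^{1/2}<c_\alpha(h)\}. \tag{A.16}$$

So $J$ is lower semicontinuous. Also, $J(h)\ge x_0\lambda_1^{-1/2}\ge ch^{-d/2}$. Hence $\mathcal M$ is nonempty and compact. By (A.2),

$$\log\Psi(h)\le-t/2+\sqrt t\,J(h). \tag{A.17}$$

Set $J(0)=\infty$. We show that $h_n\to h_\infty\in[0,\bar h]$ implies

$$\liminf t^{-1/2}\{\log\Psi(h_n)+t/2\}\ge J(h_\infty). \tag{A.18}$$

If $h_\infty=0$, apply Lemma A.1(b) with $a=0$ and an arbitrarily large fixed $y$. If $h_\infty>0$, take any $f$ admissible in (A.16) at $h_\infty$. For some $\epsilon>0$ and all large $n$, we have $\langle f,A_{h_n}f\rangle^{1/2}\le c_\alpha(h_n)-\epsilon$. The triangle inequality and (A.1) give

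$$\Psi(h_n)\ge\exp(-\tfrac12\|\sqrt t\,\Delta-f\|_2^2)\,F_0(\epsilon). \tag{A.19}$$

Here $F_0(\epsilon)$, evaluated at $h_n$, has a positive limit. So the lower limit in (A.18) is at least $\langle f,\Delta\rangle$. Taking the supremum over $f$ proves (A.18).

Every point of $\mathcal M$ eventually lies in $H_n$, so (A.17) gives the upper bound in (5). Now take any sequence whose type II error is within a bounded factor of the infimum. Applying (A.18) to its convergent subsequences gives the lower bound in (5), and shows that all its limit points lie in $\mathcal M$. ∎

### A.6 Proof of (7)

Let $1/3<a<1/2$. Here $\varphi_1$ is bounded and $J=c_\alpha/\sqrt{\lambda_1}$. The kernel is infinitely differentiable on $[0,1]^2$, so the $\lambda_k$ decay faster than any power of $k$. With $\epsilon=t^{-1/2}$, there is thus an $N=n^{o(1)}$ such that $\sum_{k>N}\lambda_k\le\epsilon^2/4$. Then $F_0(\epsilon)\ge\frac12P(|Z_1|\le c\epsilon)^N$. Applying (A.19) with $f=(c_\alpha-\epsilon)\lambda_1^{-1/2}\varphi_1$ gives

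$$\log\Psi(h)\ge-t/2+J\sqrt t-n^{o(1)}.$$

On the other hand, the reproducing property shows that $U_n\le c_\alpha$ implies $n^{-1/2}\sum Y_i\varphi_1(X_i)\le J\widehat\sigma$. Put $s=\sqrt{t/n}$. By Hoeffding's inequality, $\widehat\sigma\le1+Cs$ except with probability $e^{-t}$. Furthermore,

$$\log E\,e^{-sY_1\varphi_1(X_1)}=-\frac{s^2}2-c_3s^3+O(s^4),\qquad c_3=\frac16Ee_1^3\int_0^1\varphi_1^3>0 .$$

Chernoff's bound yields

$$P(U_n\le c_\alpha)\le\exp\big[-t/2+J\sqrt t-\{c_3+o(1)\}t^{3/2}n^{-1/2}\big]+e^{-t}.$$

Since $t^{3/2}n^{-1/2}$ is a positive power of $n$, the ratio in (7) tends to 0. ∎
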